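# A SHORT PROOF OF THE EMBRECHTS–WALK THEOREM ON DISTRIBUTIONAL FIX-POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Psi$ be a random Lipschitz function on $\mathbb R$ with $E|\Psi(0)|<\infty$ and mean Lipschitz constant less than one. Embrechts and Walk proposed a recursive estimate of the distribution function solving $S\stackrel d=\Psi\circ S$. Their main theorem asserts a.s. $L_1$-convergence in two cases: stationary ergodic observations with gains $\alpha_n\sim\rho/n$, and independent observations with second moments and Robbins–Monro gains. We give one short proof for both cases, using strong laws for real random variables only. Monotonicity of $\Psi$ and a regularity condition on the gains are not needed. The proof also avoids an operator-norm law of large numbers which is used in the original argument and which, as an example shows, can fail.

RANDOM EQUATION; DISTRIBUTIONAL FIX-POINT; STOCHASTIC APPROXIMATION; WEIGHTED STRONG LAW; SCHEFFÉ'S LEMMA

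AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 62L20; SECONDARY 60H25; 60F15

## 1. Introduction

Perpetuities, stationary waiting times and many other quantities studied by Goldie (1991) are characterized by an equation

$$S\stackrel d=\Psi\circ S, \tag{1}$$

in which the random function $\Psi:\mathbb R\to\mathbb R$ is independent of the real random variable $S$. Embrechts and Walk (2000) estimate the distribution function of $S$ from observed copies $\Psi_1,\Psi_2,\ldots$ of $\Psi$. At stage $n$ they mix the current estimate with its image under $\Psi_n$. Their Theorem 2 states a.s. $L_1$-convergence when $\Psi$ is nondecreasing and contracts in the mean, under moment and gain conditions for ergodic and for independent observations.

Their proof, the only one of the full statement known to us, treats the recursion as a linear Robbins–Monro procedure in $L_1(\mathbb R)$. It combines a convergence theorem of Walk and Zsidó (1989) with an ergodic theorem and a weighted strong law in Banach spaces, applied both to random functions and to random operators.

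In this paper the estimate is compared with the mixture obtained by applying each $\Psi_n$ to the true distribution. That mixture converges by a real-valued strong law and Scheffé's lemma. The triangle inequality then bounds the estimation error by a null sequence plus a combination of earlier errors whose total weight tends to a number less than one, and convergence follows. Beyond basic integration theory, only Birkhoff's ergodic theorem and Kolmogorov's convergence theorem for series are quoted. Section 2 contains the real-valued strong law and the statement (Theorem 1), and Section 3 the proof. In Section 4 we compare the two proofs and point out a gap in the original one.

The individual devices are known. Subtracting an auxiliary average of the noise is a standard step in stochastic approximation; see Tsitsiklis (1994) and Bravo and Cominetti (2022, Section 2.1), and compare Wang, Chong and Kulkarni (1997). The concluding argument, first boundedness and then a contraction of the upper limit, appears for instance in Karandikar and Rao (2024, Theorem 5). Embrechts and Walk use an inequality of the same type for another purpose in their Section 4, citing Walk and Zsidó (1989, Lemma 2b). Obtaining $L_1$-convergence of distribution functions from weak convergence and convergence of first absolute moments is classical (Bickel and Freedman (1981, Section 8)). Our contribution is the observation that these devices suffice for the whole theorem.

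The closest of these results have different hypotheses. Bravo and Cominetti work in finite dimensions with a fixed nonexpansive map. Karandikar and Rao assume convergence of the gain-weighted noise series, which ergodicity does not guarantee. Related recursions occur in distributional reinforcement learning with a constant discount factor (Rowland et al. (2018), Peng and Zhang (2026)).

## 2. Results on convergence

Throughout, the gains satisfy $\alpha_n\in[0,1]$ $(n\ge1)$ and $\sum\alpha_n=\infty$. Put $\alpha_0:=1$ and

$$w_{nk}:=\alpha_k\prod_{j=k+1}^n(1-\alpha_j),\qquad 0\le k\le n .$$

By induction,

$$y_n=(1-\alpha_n)y_{n-1}+\alpha_nx_n\ \ (n\ge1)\quad\text{implies}\quad y_n=w_{n0}y_0+\sum_{k=1}^nw_{nk}x_k. \tag{2}$$

Constant sequences show that $\sum_{k=0}^nw_{nk}=1$, and $\sum\alpha_n=\infty$ gives $w_{nk}\to0$ for each fixed $k$. Hence $x_n\to0$ implies $y_n\to0$. By a shift of the index, this remains true if the recursion holds only for large $n$.

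We begin with a strong law for these weights.

**Lemma 1.** *Let $\xi_1,\xi_2,\ldots$ be identically distributed integrable real random variables. Assume that either*

a) *$(\xi_n)$ is stationary and ergodic, and $n\alpha_n\to\rho\in(0,\infty)$; or*

b) *$(\xi_n)$ is independent, $E\xi_1^2<\infty$ and $\sum\alpha_n^2<\infty$.*

*Then $\sum_{k=1}^nw_{nk}\xi_k\to E\xi_1$ a.s.*

*Proof.* Since $\sum_{k=1}^nw_{nk}\to1$, we may assume $E\xi_1=0$. In each case we find a sequence $m_n\to0$ a.s. with

$$m_n=(1-\delta_n)m_{n-1}+\alpha_n\xi_n,\qquad \delta_n=O(\alpha_n). \tag{3}$$

In case a) take $\delta_n:=1/n$, $m_0:=0$ and

$$m_n:=\frac1n\sum_{k=1}^nk\alpha_k\xi_k=\frac\rho n\sum_{k=1}^n\xi_k+\frac1n\sum_{k=1}^n(k\alpha_k-\rho)\xi_k .$$

By Birkhoff's theorem the arithmetic means of the $\xi_k$ and of the $|\xi_k|$ converge a.s. to $0$ and $E|\xi_1|$. As $k\alpha_k\to\rho$, both terms on the right tend to $0$.

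In case b) take $\delta_n:=0$ and $m_n:=-\sum_{k>n}\alpha_k\xi_k$, as in Bravo and Cominetti (2022, proof of Theorem 2.8). The series converges a.s. by Kolmogorov's theorem, since its terms are independent and centred with summable variances.

Now let $y_n:=\sum_{k=1}^nw_{nk}\xi_k$. By (2) and (3),

$$y_n-m_n=(1-\alpha_n)(y_{n-1}-m_{n-1})+(\delta_n-\alpha_n)m_{n-1}.$$

The last term is a.s. $o(\alpha_n)$. Therefore $y_n-m_n\to0$, and so $y_n\to0$ a.s. □

We turn to the estimation problem. Let $\Psi=\{\Psi(t);\,t\in\mathbb R\}$ be a real stochastic process with Lipschitz continuous paths and minimal Lipschitz constant $L$. Assume

$$E|\Psi(0)|<\infty,\qquad EL<1. \tag{4}$$

Write $\Gamma_1$ for the class of distribution functions with finite first absolute moment, and

$$d_1(F,G):=\int_{\mathbb R}|F(t)-G(t)|\,dt,\qquad F,G\in\Gamma_1 .$$

With $F_0:=1_{[0,\infty)}$ one has $d_1(F,F_0)=\int|t|\,dF(t)$.

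For a Lipschitz function $\psi$ and $F\in\Gamma_1$, let $T_\psi F\in\Gamma_1$ be the distribution function of $\psi(X)$, where $X$ has distribution function $F$:

$$(T_\psi F)(t):=\int 1_{[\psi(s)\le t]}\,dF(s).$$

Given copies $\Psi_n$ of $\Psi$, we write $T_n:=T_{\Psi_n}$ and denote their minimal Lipschitz constants by $L_n$.

**Theorem 1.** *Under* (4), *equation* (1) *has a unique solution in distribution, and its distribution function $F_S$ belongs to $\Gamma_1$. Let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, and let $(\Psi_n)$ be a sequence of copies of $\Psi$ such that either*

a) *$(\Psi_n)$ is stationary and ergodic, and $n\alpha_n\to\rho\in(0,\infty)$; or*

b) *$(\Psi_n)$ is independent, $E|\Psi(0)|^2<\infty$, $EL^2<\infty$ and $\sum\alpha_n^2<\infty$.*

*Then, for every $R_1\in\Gamma_1$, the estimates*

$$R_{n+1}:=(1-\alpha_n)R_n+\alpha_nT_nR_n \tag{5}$$

*satisfy $d_1(R_n,F_S)\to0$ a.s.*

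This contains Theorem 2 of Embrechts and Walk (2000). Indeed, for nondecreasing $\Psi_n$ let $\Psi_n^{-1}(t):=\sup\{s;\,\Psi_n(s)\le t\}$, with $\sup\emptyset:=-\infty$. By continuity, $\Psi_n(s)\le t$ is equivalent to $s\le\Psi_n^{-1}(t)$. Thus $T_nR_n=R_n\circ\Psi_n^{-1}$, where $R_n(-\infty):=0$ and $R_n(\infty):=1$, and (5) is their recursion. Their first assertion is case a) with $\alpha_n=\rho_n/n$, under the additional hypothesis $\rho_n-\rho_{n+1}=O(1/n)$. Their second assertion is covered by case b).

*Application.* For perpetuities one takes $\Psi(t)=M(U+t)$. Then (4) reads $E|MU|<\infty$, $E|M|<1$, and $F_S$ is the distribution function of $\sum_{i\ge1}M_1\cdots M_iU_i$ for independent copies $(M_i,U_i)$ of $(M,U)$. Case b) requires second moments of $M$ and $MU$. Since monotonicity is not assumed, $M$ may take negative values.

## 3. Proof of Theorem 1

We first verify two standard facts. The convergence proof consists of Steps 1 and 2.

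*The fix-point.* We use backward iteration, as in Letac (1986). Let $\Phi_1,\Phi_2,\ldots$ be independent copies of $\Psi$ and $Z_n:=\Phi_1\circ\cdots\circ\Phi_n$. The Lipschitz constant of $Z_n$ has mean at most $(EL)^n$, and

$$E|Z_{n+1}(0)-Z_n(0)|\le(EL)^nE|\Psi(0)|.$$

Both bounds are summable. So, a.s., $Z_n(t)$ converges for all $t$ to one and the same integrable limit $S$. We have $S=\Phi_1(S')$, where $S'$ is the corresponding limit for $\Phi_2,\Phi_3,\ldots$, so $S$ solves (1). If $X$ is any solution, taken independent of $(\Phi_n)$, then $X\stackrel d=Z_n(X)\to S$ a.s. This proves uniqueness.

*The Lipschitz bound.* If $\psi$ has Lipschitz constant $l$, then

$$d_1(T_\psi F,T_\psi G)\le l\,d_1(F,G),\qquad F,G\in\Gamma_1. \tag{6}$$

To see this, let $V$ be uniform on $(0,1)$ and let $X,Y$ be its quantile transforms, so that $[X\le t]=[V\le F(t)]$ and $[Y\le t]=[V\le G(t)]$. The identity $|x-y|=\int|1_{[x\le t]}-1_{[y\le t]}|\,dt$ gives both $E|X-Y|=d_1(F,G)$ and $d_1(T_\psi F,T_\psi G)\le E|\psi(X)-\psi(Y)|$. Now (6) follows.

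*Step 1: the comparison sequence.* Write $F:=F_S$. By (2) and (5),

$$R_{n+1}=w_{n0}R_1+\sum_{k=1}^nw_{nk}T_kR_k. \tag{7}$$

Replace every estimate on the right by $F$, and set

$$G_n:=w_{n0}F+\sum_{k=1}^nw_{nk}T_kF. \tag{8}$$

We apply Lemma 1 to the three real sequences

$$(T_kF)(t)\ \ (t\text{ fixed}),\qquad \int|\Psi_k(s)|\,dF(s),\qquad L_k .$$

By continuity of the paths, each is a fixed measurable functional of $\Psi_k$, and the first is jointly measurable in $(t,\omega)$. The sequences therefore inherit stationarity and ergodicity, or independence. Their terms are nonnegative and at most $1$, $|\Psi_k(0)|+L_kE|S|$ and $L_k$, respectively, so the required moments are finite. By (1), the first two have means $F(t)$ and $E|S|$. Consequently, a.s.,

$$G_n(t)\to F(t),\qquad \int|s|\,dG_n(s)\to\int|s|\,dF(s),\qquad \sum_{k=1}^nw_{nk}L_k\to EL. \tag{9}$$

Put $g_n:=G_n-F_0$ and $g:=F-F_0$. By the first relation and Fubini's theorem, with probability one $g_n\to g$ Lebesgue-a.e. The second relation says that $\int|g_n|\to\int|g|<\infty$. Scheffé's lemma, that is, Fatou's lemma applied to $|g_n|+|g|-|g_n-g|\ge0$, gives

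$$d_1(G_n,F)=\int|g_n-g|\to0\quad\text{a.s.} \tag{10}$$

*Step 2: the error.* Fix a realization for which (10) and the last relation in (9) hold. Let $D_n:=d_1(R_n,F)<\infty$. Subtracting (8) from (7) and using (6), we get

$$D_{n+1}\le\varepsilon_n+\sum_{k=1}^nw_{nk}L_kD_k,\qquad \varepsilon_n:=d_1(G_n,F)+w_{n0}D_1\to0. \tag{11}$$

Since $EL<1$, there is an $N$ such that $\varepsilon_n+\sum_{k=1}^nw_{nk}L_k\le1$ for all $n\ge N$. Induction in (11) then gives $D_n\le\max\{1,D_1,\ldots,D_N\}$ for all $n$. Hence $D:=\limsup D_n$ is finite.

For fixed $m$, the terms with $k<m$ in (11) tend to $0$ as $n\to\infty$, so $D\le EL\cdot\sup_{k\ge m}D_k$. Letting $m\to\infty$ yields $D\le EL\cdot D$. Thus $D=0$. □

## 4. Comparison with the operator approach

For nondecreasing $\Psi$, Embrechts and Walk consider the operators

$$A_nv:=v-v\circ\Psi_n^{-1},\qquad Av:=v-E(v\circ\Psi^{-1})$$

on $L_1(\mathbb R)$. The theorem of Walk and Zsidó, in the form they use, requires in the two cases

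$$\Big\|\frac1n\sum_{k=1}^nA_k-A\Big\|\to0\qquad\text{and}\qquad\Big\|\sum_{k=1}^nw_{nk}A_k-A\Big\|\to0, \tag{12}$$

respectively. These are conditions (4) and (4′) of their manuscript, where they are deduced from strong laws in separable Banach spaces. However, the space of bounded operators on $L_1(\mathbb R)$ is not separable, and (12) can fail even for a bounded perpetuity.

*Example.* Let $\Psi_n(t)=(U_n+t)/2$, with $U_n$ independent and uniform on $[0,1]$. All their hypotheses on $(\Psi_n)$ hold. For $h>0$ take $v:=h^{-1}1_{[0,h]}$, which has norm one. For $p_1,\ldots,p_n\ge0$ with sum one, put

$$f(t):=\sum_{k=1}^np_kv(2t-U_k),\qquad \bar f(t):=\int_0^1v(2t-u)\,du .$$

Both functions are nonnegative with integral $1/2$. Moreover $\bar f\le1$, and $f$ vanishes outside a set of measure at most $nh/2$. Therefore

$$\Big\|\sum_{k=1}^np_kA_k-A\Big\|\ge\int|f-\bar f|=1-2\int\min\{f,\bar f\}\ge1-nh .$$

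Letting $h\downarrow0$ shows that, for every realization, every convex combination of the $A_k$ is at distance at least $1$ from $A$. Since $\sum_{k=1}^nw_{nk}\to1$ and $\|A_k\|\le3/2$, both relations in (12) fail.

The statement of Embrechts and Walk is nevertheless correct, by Theorem 1. Condition (12) asks for a strong law uniformly over the unit ball of $L_1(\mathbb R)$. Section 3 needs one only at the single point $F_S$ and for the numbers $L_n$. For this reason the Walk–Zsidó theorem, the mean operator with its spectral condition, and both Banach-space strong laws can be left out.

## References

BICKEL, P.J. AND FREEDMAN, D.A. (1981) Some asymptotic theory for the bootstrap. *Ann. Statist.* **9**, 1196–1217.

BRAVO, M. AND COMINETTI, R. (2022) Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. arXiv:2208.04193.

EMBRECHTS, P. AND WALK, H. (2000) Recursive estimation of distributional fix-points. *J. Appl. Prob.* **37**, 73–87. (Numbering and comments above refer to the manuscript version.)

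GOLDIE, C.M. (1991) Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Prob.* **1**, 126–166.

KARANDIKAR, R.L. AND RAO, B.V. (2024) Stochastic approximation in infinite dimensions. arXiv:2402.17258.

LETAC, G. (1986) A contraction principle for certain Markov chains and its applications. *Contemp. Math.* **50**, 263–273.

PENG, Y. AND ZHANG, L. (2026) Online inference in distributional temporal-difference learning. arXiv:2608.14408.

ROWLAND, M., BELLEMARE, M.G., DABNEY, W., MUNOS, R. AND TEH, Y.W. (2018) An analysis of categorical distributional reinforcement learning. arXiv:1802.08163.

TSITSIKLIS, J.N. (1994) Asynchronous stochastic approximation and Q-learning. *Machine Learning* **16**, 185–202.

WALK, H. AND ZSIDÓ, L. (1989) Convergence of the Robbins-Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.* **139**, 152–177.

WANG, I.-J., CHONG, E.K.P. AND KULKARNI, S.R. (1997) Weighted averaging and stochastic approximation. *Math. Control Signals Systems* **10**, 41–60.
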